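# Exact Regret Rates for Constrained Bayesian Optimization of Hybrid Models using Monte Carlo Quantile Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the guarantees of the Constrained Upper Quantile Bound (CUQB) method of Lu and Paulson extend to its Monte Carlo implementation. CUQB optimizes known functions of an expensive black box with $d$ inputs and $m$ outputs. Its theory assumes exact posterior quantiles, whereas its implementation uses the $k$th largest of $L$ samples. For the squared exponential prior, design sets of logarithmic diameter, and any fixed $k$, we prove that the worst-case expected regret of the penalized implementation is

$$\sqrt T+T\,(TL^k)^{-1/\kappa},\qquad \kappa=(k-1)m+\min\{m,d\},$$

up to logarithmic factors. The method is therefore no-regret for every fixed $L$, even on continuous design sets, but its rate can be far slower than the $\sqrt T$ rate of exact CUQB. Recovering that rate takes about $T^{\min\{m,d\}/2-1}$ samples when $k=1$, and no other rank or problem-independent distribution of base samples needs fewer. For Matérn priors and fixed $L$, we obtain the same exponent once $\kappa$ exceeds an explicit threshold. With hard constraints and $N$ designs, the worst-case probability of declaring a feasible problem infeasible is $\Theta(\min\{1,N(k+\log T)/L\})$.

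**Keywords:** Constrained Bayesian optimization; Hybrid modeling; Empirical quantiles; Regret lower bounds

## 1. Introduction

Many calibration, design, and control problems combine known equations with an expensive simulator or experiment. Their objective and constraints have the form $g_i(x,h(x))$, where $g_i$ is known and $h$ is a vector-valued black box. Grey-box Bayesian optimization (BO) places a Gaussian process (GP) prior on $h$ and propagates the posterior through $g_i$ [2]. The CUQB method of Lu and Paulson [1] replaces each function by an upper posterior quantile, extending earlier optimistic methods [3, 4, 5]. On a finite design set it has regret $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain, and it comes with an infeasibility test.

The quantiles have no closed form, so [1] estimates them by sorting $L$ Monte Carlo samples, with $L=50$ by default. The regret analysis does not cover this step. It is shown only that the estimate converges pointwise as $L\to\infty$ [1, Proposition 1].

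Earlier work related to this gap falls into three groups. The first studies approximate acquisition functions. Sample average approximations are consistent for a single acquisition problem [6], and regret bounds survive maximization errors that shrink over time [7]. The error of an empirical quantile with fixed $L$, however, need not shrink at designs that are not queried.

The second group studies randomized exploration. Thompson sampling has regret bounds for GPs and function networks [8, 9, 10], but it draws an entire posterior function, whereas CUQB shares each random vector among all designs. Randomized upper confidence bound methods [11, 12] do share one random multiplier. They treat a scalar black box, and the distribution of the multiplier is designed to ensure optimism. In [12], for example, its square is at least $2\log(|\mathcal X|/2)$.

The third group concerns under-exploration. A constant confidence parameter [12] or a small inference error [13] can cause linear regret, and small misspecifications can cause polynomial regret [14]. We know of no regret bound, upper or lower, for a Monte Carlo quantile of a composite function.

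In this paper, we prove matching bounds of both kinds. The lower bound uses narrow peaks that the true function is likely to reach but the samples are likely to miss. The upper bound cannot rely on optimism, which the empirical quantile lacks. Instead, we bound the regret of an iteration by a power of the posterior variance at the selected design. This has the form of a generalized information ratio [15, 16]. The main work is to obtain the correct power, by comparing how often $k$ samples fall in one small cube with how often the true function visits such a cube.

Section 2 defines the sampled algorithms, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2. Constrained Bayesian Optimization with Sampled Quantiles

### 2.1. Problem formulation

We consider

$$\max_{x\in\mathcal X} f_0(x)\quad\text{subject to}\quad f_i(x)\ge0,\quad i=1,\dots,n,$$

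where $f_i(x)=g_i(x,h(x))$ and $h:\mathbb R^d\to\mathbb R^m$ is unknown. A query at $x_t$ returns $h(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and $\sigma>0$. As in [1, Table 1], the outputs are independent GPs with a common kernel. After $t$ queries, the posterior of $h(x)$ is then $\mathcal N(\mu_t(x),s_t(x)^2\mathrm{Id})$. We write $\|\cdot\|$ for the maximum norm and $[a]^+=\max\{a,0\}$.

### 2.2. The sampled CUQB algorithm

For a list $\mathbf z=(z_1,\dots,z_L)$ of vectors in $\mathbb R^m$, let

$$\hat u_{i,t}(x;\mathbf z)=k\text{th largest of }\ g_i\big(x,\mu_t(x)+s_t(x)z_l\big),\quad l=1,\dots,L.$$

Each iteration draws a fresh list $\mathbf Z$ of independent standard normal *base samples*. The empirical quantile of level $p$ in [1, Section 3.3] corresponds to $k=L-\lceil pL\rceil+1$. The default values $L=50$ and $p=0.95$ give $k=3$. The levels in the theory of [1] tend to one, and so eventually give $k=1$.

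There are two selection rules in [1].

- The **penalized rule**, used in its experiments, fixes $\rho>0$ and takes $x_{t+1}$ to maximize
$$A_t(x;\mathbf Z)=\hat u_{0,t}(x;\mathbf Z)-\rho\sum_{i=1}^n[-\hat u_{i,t}(x;\mathbf Z)]^+.$$
- The **hard rule**, the sampled form of its Algorithm 1, maximizes $\hat u_{0,t}$ subject to $\hat u_{i,t}\ge0$ for $i\ge1$. If no design qualifies, it stops and declares infeasibility. For $n=1$, this is exactly the test in [1].

The rules coincide when $n=0$. As in the theory of [1], both start from a known prior and maximize globally. Ties may be broken in any measurable way.

**Remark 1.** The implementation in [1] uses the soft sort of [17], which projects $(L,\dots,1)/\varepsilon_s$ onto the permutahedron of the values. The normal cone at the decreasingly sorted vertex contains every nonincreasing vector. Soft and exact sorting therefore agree whenever consecutive sorted values differ by at most $1/\varepsilon_s$. At the default $\varepsilon_s=0.1$, this always holds if $|g_i|\le5$, which includes all of our lower bound examples.

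## 3. Theoretical Analysis of Sampled CUQB

### 3.1. Performance metrics

Let $G=g_0-\rho\sum_{i\ge1}[-g_i]^+$, $F(x)=G(x,h(x))$, and $F^\star=\max_{\mathcal X}F$. For the penalized and hard rules, respectively, we use

$$R_T=\sum_{t=1}^T\big(F^\star-F(x_t)\big),\qquad R_T^+=\sum_{t=1}^T[f_0^\star-f_0(x_t)]^+,$$

where $f_0^\star$ is the constrained optimal value. For a feasible problem $F^\star\ge f_0^\star$, so $R_T$ bounds the cumulative regret plus $\rho$ times the cumulative violation. Probabilities are over $h$, the noise, and the base samples.

### 3.2. Required assumptions

**Assumption 1.** The outputs of $h$ are independent centered GPs. Their common isotropic kernel $K$ has unit variance and is either squared exponential or Matérn with smoothness $\nu>1$.

**Assumption 2.** The set $\mathcal X\subset[0,W]^d$ is compact, where $W\ge1$.

**Assumption 3.** Each $g_i$ is continuous and is $\Lambda_i$-Lipschitz in its second argument for $\|\cdot\|$, with $\Lambda_0+\rho\sum_{i\ge1}\Lambda_i\le1$.

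The last inequality is a normalization, since multiplying all $g_i$ by one positive constant does not change the queries. Assumption 1 is in force throughout. Put $D=0$ for the squared exponential kernel and $D=d/\nu$ for the Matérn kernel, and define

$$q=2+D,\qquad \kappa=(k-1)m+\min\{m,d\},\qquad \bar\kappa=\max\{\kappa,\ q+kD\}.$$

Constants $c,C>0$ depend only on $K,\sigma,d,m$. The symbols $\lesssim$, $\tilde O$, and $\tilde\Theta$ also hide dependence on $k$ and powers of $\log(eTLW)$. They hide no dependence on $|\mathcal X|$.

### 3.3. Cumulative regret lower bounds

We first show that the sampled algorithm can overlook an improvement for the entire run.

**Theorem 1.** *Let $T\ge1$ and $1\le k\le L$.*

*(a) Put $\epsilon=c\big(T\binom Lk\big)^{-1/\kappa}$. There is an unconstrained problem satisfying Assumptions 2 and 3, with $|\mathcal X|\le C\epsilon^{-m}$ and $W\le C\log(1/\epsilon)$, such that*

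$$\Pr\{F^\star-F(x_t)\ge\epsilon\ \text{ for all }t\le T\}\ge c.$$

*(b) Suppose instead that the $TL$ base samples have an arbitrary joint distribution, independent of $h$ and the noise and fixed before the problem is chosen. Then (a) holds with $\epsilon=c(TL)^{-1/\min\{m,d\}}$.*

*(c) If $d\ge2$, both statements hold with $W=1$ after $\min\{m,d\}$ is replaced by $\min\{m,d-1\}$, including in $\kappa$.*

The exponent has a geometric explanation. Put $d_0=\min\{m,d\}$. As $x$ varies, $h(x)$ sweeps out a $d_0$-dimensional surface, which can be intercepted by $\epsilon^{-(m-d_0)}$ targets of size $\epsilon$. In an unexplored region the sampled outputs do not move with $x$, because all designs share the base samples. A target is noticed only when $k$ samples fall in it. Over all targets, this has probability about $\epsilon^{-(m-d_0)}L^k\epsilon^{mk}=L^k\epsilon^\kappa$.

Part (b) covers quasi-Monte Carlo points, inflated variances, and heavy tails. Since every query is $\epsilon$-suboptimal, the theorem also applies to any recommendation chosen among the queries.

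**Remark 2.** If one list of base samples is reused in all iterations, the proof gives (a) with $\epsilon=c\binom Lk^{-1/\kappa}$. Regret is then linear, so redrawing is necessary.

### 3.4. Cumulative regret upper bounds

Fix an iteration $t<T$, condition on the history, and drop the subscript $t$. Write

$$X=x_{t+1},\qquad I=\mathbb E[s(X)^q],\qquad \bar A=\mathbb E\max_xA(x;\mathbf Z),\qquad \zeta(x)=\frac{h(x)-\mu(x)}{\max\{s(x),1/T\}}.$$

Here $I$ measures how much the iteration explores. Let $\Delta(x,x')$ be the standard deviation of $\zeta_1(x)-\zeta_1(x')$. Our first lemma says that the standardized posterior is $d$-dimensional for any data, and that total exploration is bounded.

**Lemma 1.** *(a) For $r\in[1/T,1]$ and $\eta\in(0,1]$, the set $\{x\in\mathcal X:s(x)>r\}$ contains an $\eta$-net for $\Delta$ of size $\lesssim r^{-D}\eta^{-d}$.*

*(b) Every sequence of queries satisfies $\sum_{t<T}s_t(x_{t+1})^q\lesssim1$.*

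Part (a) uses a covering argument for polynomial images in the spirit of [18]. Part (b) is a local form of the projection argument in [19]. Next, let $B=C\sqrt{\log(eTLW)}$ with $C$ sufficiently large, put $\tau=1/(TB^2)$, and define

$$\Xi=\max\Big\{\sup_x\|\zeta(x)\|,\ \sup_{x,x'}\frac{\|\zeta(x)-\zeta(x')\|}{\max\{\Delta(x,x'),\tau\}}\Big\}.$$

**Lemma 2.** *We have $\mathbb E[\Xi\,\mathbf 1\{\Xi>B\}]\le1/T$ and $\mathbb E\max_l\|Z_l\|^2\le B^2/2$.*

An *$\eta$-cell* is a half-open cube of the grid $\eta\mathbb Z^m$ that meets $[-B,B]^m$. Let $\lambda$ be the standard normal distribution on $\mathbb R^m$. For a family $\mathcal C$ of $\eta$-cells, $\sum_{Q\in\mathcal C}\lambda(Q)^k$ is the probability that $k$ given samples share one of its cells. This quantity controls whether the true function visits the family.

**Lemma 3.** *Let $r\in[1/T,1]$ and $\eta\in[1/(TB),1/B]$. Every family $\mathcal C$ of $\eta$-cells satisfies*

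$$\Pr\Big\{\Xi\le B,\ \exists x:\ s(x)>r,\ \zeta(x)\in\textstyle\bigcup\mathcal C\Big\}\lesssim r^{-D}\Big(\eta^{-\kappa}\sum_{Q\in\mathcal C}\lambda(Q)^k\Big)^{1/k}.$$

We apply this to the cells that make the algorithm explore. Fix $\epsilon=2^{-J}\in[1/T,1/2]$ with $J$ an integer, and put $r_j=2^{-j}$ and $\eta_j=\epsilon/(Br_j)$. For $1\le j\le J$, call a list $\mathbf w$ of $L-k$ vectors *favorable* for an $\eta_j$-cell $Q$ if, for all $z_1,\dots,z_k\in Q$, every maximizer $x$ of $A(\cdot\,;z_1,\dots,z_k,\mathbf w)$ has $s(x)>r_j$. Let $\mathcal C_j$ consist of the $\eta_j$-cells for which a standard normal list $\mathbf w$ is favorable with probability at least $1/(2J)$. These families do not depend on $h$, given the history.

**Lemma 4.** *Let Assumptions 2 and 3 hold, and let $x^\star$ maximize $F$.*

*(a) If $\Xi\le B$ and $F^\star>\bar A+(2B+3J)\epsilon$, then $s(x^\star)>r_j$ and $\zeta(x^\star)\in\bigcup\mathcal C_j$ for some $j\in\{1,\dots,J\}$.*

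*(b) If $\epsilon^q>4^{k+2}J^2I$, then $\binom Lk\sum_{Q\in\mathcal C_j}\lambda(Q)^k\le4^{k+1}JI/r_j^q$ for every such $j$.*

Thus an iteration that explores little has small families $\mathcal C_j$, and by Lemma 3 it is unlikely to overlook a large improvement. This leads to the main upper bound.

**Theorem 2.** *Under Assumptions 2 and 3, the penalized rule satisfies*

$$\mathbb ER_T\lesssim T^{1-1/q}+T(TL^k)^{-1/\bar\kappa}.$$

The first term is the usual information gain rate, namely $\sqrt T$ for the squared exponential kernel and $T^{(\nu+d)/(2\nu+d)}$ for the Matérn kernel. The second is the cost of sampling. It is sublinear for every fixed $L$, including $L=1$. The theorem also allows continuous design sets, which the analysis in [1] does not.

### 3.5. Convergence rates and required sample size

Let $\mathcal R$ be the supremum of $\mathbb ER_T$ over problems satisfying Assumptions 2 and 3 with $W=C\log(eT)$, for a sufficiently large $C$.

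**Corollary 1.** *For the squared exponential kernel, fixed $k$, and all $T\ge1$ and $L\ge k$,*

$$\mathcal R=\tilde\Theta\big(\sqrt T+T(TL^k)^{-1/\kappa}\big).$$

*For the Matérn kernel with fixed $L$ and $\kappa\ge2+(k+1)d/\nu$, we have $\mathcal R=\tilde\Theta(T^{1-1/\kappa})$. The lower bounds use only $O(T^{m/2})$ designs. If $m<d$, both statements also hold with $W=1$.*

For the squared exponential kernel, exact CUQB has regret $\tilde O(\sqrt T)$ with high probability on these finite examples [1, Theorem 1]. Up to logarithmic factors, sampled CUQB matches this rate if and only if

$$L\ge T^{(\kappa-2)/(2k)}.$$

For $k=1$ the threshold is $T^{\min\{m,d\}/2-1}$. By Theorem 1(b), no other rank or problem-independent distribution of base samples lowers it. In contrast, increasing $L$ at a fixed quantile level eventually increases $k$, which makes the exponent of $T$ worse.

**Table 1.** Worst-case average regret $\mathcal R/T$ for fixed $L$ and the squared exponential kernel, without logarithmic factors.

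| Dimensions | $k=3$ (default) | $k=1$ |
|---|---|---|
| $m=1$ | $T^{-1/3}$ | $T^{-1/2}$ |
| $d=2,\ m=4$ | $T^{-1/10}$ | $T^{-1/2}$ |
| $d=4,\ m=24$ | $T^{-1/52}$ | $T^{-1/4}$ |

The last two rows use the dimensions of the reactor and environmental studies in [1]. Their $k=3$ entries are also exact for the Matérn-3/2 kernel used there. They are worst cases over outer functions and do not describe those particular benchmarks.

The examples in Theorem 1 depend on $T$. For one output, the same exponent already occurs on a single elementary problem.

**Proposition 1.** *Let the kernel be squared exponential, $m=1$, $n=0$, and $\mathcal X=\{x^0,x^1\}$. Let $g_0(x^0,y)=0$ and $g_0(x^1,y)=\tanh y$. For fixed $L\ge k\ge2$, we have $\mathbb ER_T=T^{1-1/k+o(1)}$.*

### 3.6. Hard constraints and infeasibility declaration

The hard rule can discard a good design because of an arbitrarily small violation. The required sample size then grows linearly with the number of designs. Let $\mathcal P_N$ be the class of problems with $N$ designs in $[0,1]^d$, any number of constraints, each $g_i(x,\cdot)$ 1-Lipschitz, and $0\le g_0\le1$.

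**Theorem 3.** *The following hold for the hard rule and all $T\ge1$ and $1\le k\le L$.*

*(a) With absolute implied constants,*

$$\sup_{\mathcal P_N}\Pr\{\text{the problem is feasible and is declared infeasible within }T\text{ iterations}\}=\Theta\Big(\min\Big\{1,\frac{N(k+\log T)}L\Big\}\Big).$$

*(b) Consider problems in $\mathcal P_N$ with a design that is feasible for every output, so that the rule never stops. All of them satisfy*

$$\mathbb ER_T^+\le T\min\{1,Nk/L\}+\tilde O(T^{1-1/q}).$$

*If $d,N\ge2$, one of them satisfies $\mathbb ER_T^+\ge cT\min\{1,Nk/L\}$.*

The guarantees of exact CUQB depend only logarithmically on $N$. For the sampled hard rule, a reliable infeasibility test requires more samples than designs, and $\sqrt T$ regret requires about $Nk\sqrt T$ samples. By Theorem 2, the penalized rule has no such dependence on $N$ for its penalized regret.

## 4. Conclusions

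This paper identifies the statistical cost of estimating the CUQB quantiles by Monte Carlo sampling. In the worst case, the analysis favors redrawing the base samples, taking their maximum, and using a finite penalty. With these choices and a squared exponential prior, a bounded number of samples retains the $\tilde O(\sqrt T)$ rate exactly when $\min\{m,d\}\le2$.

Three questions remain. First, for Matérn priors our bounds do not match when $\kappa<2+(k+1)d/\nu$ or when $L$ grows quickly with $T$. Second, when $m\ge d\ge2$, the matching lower bound places one design at logarithmic distance from the others. On the unit cube, our lower bound has $\kappa-1$ in place of $\kappa$. Third, the upper bound assumes independent outputs with a common kernel, and it covers soft sorting only when Remark 1 applies.

## Appendix A. Proofs for Theoretical Results in Section 3

The spectral measure $\varsigma$ of $K$ is Gaussian or has density proportional to $(c+|\omega|^2)^{-\nu-d/2}$. Let $\Phi(x)=e^{i\langle\cdot,x\rangle}$, a unit vector in $\mathcal H=L^2(\varsigma)$, which we regard as a real Hilbert space. Since $\varsigma$ has a finite second moment, $\Phi$ is Lipschitz and $1-K(x,x')\asymp\|x-x'\|^2$ near the diagonal.

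The posterior covariance is $\langle\Psi(x),\Psi(x')\rangle$, where

$$\Psi=\mathsf M\Phi,\qquad \mathsf M=\Big(\mathrm{Id}+\sigma^{-2}\sum_{i\le t}\Phi(x_i)\otimes\Phi(x_i)\Big)^{-1/2}.$$

In particular, $\mathsf M$ is a contraction and

$$\sigma^2/(\sigma^2+t)\le s_t(x)^2\le1.\tag{A.1}$$

### A.1. Proof of Theorem 1

**The design set.** For (a) and (b), let $d_0=\min\{m,d\}$, let $\iota(u)=(u,0)\in\mathbb R^d$ for $u\in[0,1]^{d_0}$, and let $x^0=(W,0,\dots,0)$. Both kernels decay at least exponentially. Hence $W=C\log(1/\epsilon)$ ensures $0\le K(\iota(u),x^0)\le\epsilon\le1/2$. Put $K_0=0$.

For (c), let $d_0=\min\{m,d-1\}$ and $x^0=0$, and let $\iota(u)$ be the vector $(1,u,0)\in\mathbb R^d$ scaled to unit Euclidean length. Then $K(\iota(u),x^0)$ equals a constant $K_0<1$.

In both cases $\kappa=(k-1)m+d_0$. Fix $v\in[0,1]^{d_0}$ and define the targets

$$Y=\{v\}\times(\epsilon\mathbb Z\cap[0,1])^{m-d_0}.$$

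For each $y\in Y$, choose an $(\epsilon/C_0)$-net $U_y$ of $[0,1]^{d_0}$ with $O(\epsilon^{-d_0})$ points, where $C_0$ is fixed below. Choose the nets pairwise disjoint. Let $\mathcal X=\{x^0\}\cup\bigcup_y\iota(U_y)$, which has $O(\epsilon^{-m})$ points, and define

$$g_0(x^0,w)=\epsilon,\qquad g_0(x,w)=[4\epsilon-\|w-y\|]^+\quad\text{for }x\in\iota(U_y).$$

**The true function reaches a target.** Let $\mu_t^0,s_t^0$ denote the posterior that would result from querying only $x^0$. Then

$$\mu_t^0(x)=K(x,x^0)\frac{\sum_{i\le t}(h(x^0)+\xi_i)}{t+\sigma^2},\qquad s_t^0(x)^2=1-\frac{t\,K(x,x^0)^2}{t+\sigma^2}.\tag{A.2}$$

Let $\mathcal G$ be the event that:

1. $h\circ\iota$ is uniformly within $1/2$ of $u\mapsto(3u_1-1,\dots,3u_{d_0}-1,\frac12,\dots,\frac12)$;
2. $h\circ\iota$ is $C_0$-Lipschitz;
3. $\sup_t\|\mu_t^0(x^0)\|\le C_0$.

The support of a centered Gaussian measure is the closure of its reproducing kernel Hilbert space [21]. Here that space is dense in the continuous functions on any compact set, because the spectral density is positive. So condition 1 has positive probability. The paths of $h$ are almost surely $C^1$ [22]. The supremum in condition 3 is almost surely finite, and its law does not depend on $x^0$. For large $C_0$, therefore, $\Pr\{\mathcal G\}\ge p_0>0$, uniformly in $\epsilon$. The event $\mathcal G$ does not depend on $v$.

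On $\mathcal G$, for each $i\le d_0$, the function $h_i(\iota(u))-v_i$ is negative on the face $u_i=0$ and positive on the face $u_i=1$. By the Poincaré–Miranda theorem, these functions have a common zero. At that zero the remaining outputs lie in $[0,1]$, so $h\circ\iota$ is within $\epsilon$ of some $y\in Y$. Some $x\in\iota(U_y)$ then has $\|h(x)-y\|\le2\epsilon$. Hence $F^\star\ge2\epsilon$, and each query at $x^0$ has regret at least $\epsilon$.

**The samples miss the targets.** Condition on $h$ and the noise, with $\mathcal G$ holding. Let $\bar\mu_t,\bar s_t$ be given by (A.2) with $K_0$ in place of $K(x,x^0)$. For $x\ne x^0$, they differ from $\mu_t^0(x),s_t^0(x)$ by $O(\epsilon)$. The means are bounded, and the standard deviations are bounded away from zero.

Suppose the first query away from $x^0$ is $x_{t+1}=x\in\iota(U_y)$. Then $k$ base samples of that iteration satisfy $\|\mu_t^0(x)+s_t^0(x)Z_l-y\|\le3\epsilon$. Such samples have bounded norm, and consequently

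$$\|\bar\mu_t+\bar s_tZ_l-y\|\le C_1\epsilon.\tag{A.3}$$

For fixed $t,l,y$, (A.3) has probability at most $C\epsilon^m$. The probability of leaving $x^0$ within $T$ iterations is thus at most

$$T|Y|\binom Lk(C\epsilon^m)^k\le T\binom LkC_2^k\epsilon^\kappa=C_2^kc^\kappa.$$

Since $\kappa\ge k$, this is at most $1/2$ for a small $c$ independent of $k$. With probability at least $p_0/2$, then, $\mathcal G$ holds and all queries equal $x^0$. This proves (a). When $K_0=0$, we have $\bar\mu_t=0$ and $\bar s_t=1$, so a reused list needs no union bound over $t$. This proves Remark 2.

For (b), draw $v$ uniformly at random. Any given base sample satisfies (A.3) for some $y\in Y$ with probability at most $(2C_1\epsilon)^{d_0}$ over $v$. The probability of leaving $x^0$ is at most $TL(2C_1\epsilon)^{d_0}\le1/2$. By averaging, some fixed $v$ has the required property. Both arguments apply to the second choice of $\iota$, which gives (c). ∎

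### A.2. Proof of Lemma 1

**Local approximation.** For $r\in(0,1]$, we claim that $[0,W]^d$ can be covered by at most $CW^dr^{-D}$ cubes of side $b\le1$, on each of which $\Phi=P+E$. Here $P$ is an $\mathcal H$-valued polynomial of degree $a\le C\log(e/r)$, and

$$\|E(x)\|_{\mathcal H}\le r,\qquad\|E(x)-E(x')\|_{\mathcal H}\le r\|x-x'\|/b.\tag{A.4}$$

Expand $e^{i\langle\omega,x\rangle}$ to degree $a$ about the center of a cube. The remainder, and $b$ times its Lipschitz constant, are both at most $(b\|\omega\|_1)^{a+1}/a!$.

For the squared exponential kernel, take $b=1$. The $L^2(\varsigma)$ norm of this bound is at most $(Ca)^{(a+1)/2}/a!$, which is at most $r$ for a suitable $a\le C\log(e/r)$.

For the Matérn kernel, take $a=\lceil\nu\rceil$. Use the expansion where $b\|\omega\|_1\le1$ and set $P=0$ elsewhere. The squared norm of the resulting bound is at most

$$C\int\min\{(b\|\omega\|_1)^{2a+2},(b\|\omega\|_1)^2\}\,|\omega|^{-2\nu-d}\,d\omega=C'b^{2\nu}.$$

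The integral converges because $1<\nu<a+1$. Taking $b=cr^{1/\nu}$ proves the claim. In both cases, the coefficients of $P$ span a space of dimension at most $M=(a+1)^d$.

**Part (a).** Split the set into $\lesssim1$ bands $\{r'<s\le2r'\}$ with $r\le r'\le1$. Fix a band and a cube at accuracy $r'$. On their intersection, $\|\mathsf MP(x)\|_{\mathcal H}\le3r'$. Let $P_1,\dots,P_M$ be the coordinates of $\mathsf MP$ in an orthonormal system containing its values in its span.

Classify the points by the signs of

$$P_i-jr'\eta/M,\qquad i\le M,\quad |j|\le\lceil3M/\eta\rceil,$$

and of the affine functions that define a grid of mesh $\eta b$ in the cube. These are $O(M^2/\eta)$ polynomials. Any $u$ real polynomials of degree at most $a$ in $d$ variables have at most $(C_dua)^d$ sign vectors in $\{-,0,+\}^u$ [23]. There are therefore $\lesssim\eta^{-d}$ classes.

By (A.4), two points of one class satisfy $\|\Psi(x)-\Psi(x')\|_{\mathcal H}\le2r'\eta$. Scaling to unit length is $(1/r')$-Lipschitz outside the ball of radius $r'$, so $\Delta(x,x')\le2\eta$. Choose one point from each class, sum over cubes and bands, and replace $\eta$ by $\eta/2$.

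**Part (b).** Fix $r\in[1/T,1]$ and a cube at accuracy $cr$. Suppose it contains $N'$ queries with $s_t(x_{t+1})>r$, and let $\mathbf K$ be their Gram matrix. Dropping the other observations only increases the variances, so the chain rule for determinants gives

$$N'r^2\log(1+\sigma^{-2})\le\log\det(\mathrm{Id}+\sigma^{-2}\mathbf K).$$

Project the vectors $\Phi(x_i)$ onto the span of the coefficients of $P$. This writes $\mathbf K$ as a sum of two positive semidefinite matrices. One has rank at most $M$ and trace at most $T$, and the other has trace at most $N'c^2r^2$. The right side is therefore at most

$$M\log(1+T/\sigma^2)+N'c^2r^2/\sigma^2.$$

For small $c$, this gives $N'\lesssim r^{-2}$. Over all cubes, $\lesssim r^{-q}$ queries have standard deviation above $r$. Summing over dyadic $r$ proves (b), since queries with standard deviation at most $2/T$ contribute $O(1)$. ∎

### A.3. Proof of Lemma 2

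Let $\Pi$ be the projection onto the unit ball of $\mathcal H$, which is 1-Lipschitz. Each coordinate of $\zeta(x)$ is represented by the vector $\Pi(T\Psi(x))$. Each coordinate of the normalized increment in $\Xi$ is represented by

$$\Pi\big(\tau^{-1}[\Pi(T\Psi(x))-\Pi(T\Psi(x'))]\big).$$

Thus $\Xi$ is the supremum of a centered Gaussian process with variance at most one. It is indexed by $4m$ subsets of $[0,W]^{2d}$, on each of which it is $(CT/\tau)$-Lipschitz in $L^2$. Dudley's entropy bound [24] gives

$$\mathbb E\Xi\le C\sqrt{\log(eWT/\tau)}\le B/2$$

when the constant in $B$ is large. Gaussian concentration [24] then gives $\Pr\{\Xi>B/2+u\}\le e^{-u^2/2}$, and integration proves the first claim. The second follows from $\mathbb E\max_l\|Z_l\|^2\le C\log(eL)$. ∎

### A.4. Proof of Lemma 3

Assume $\mathcal C$ is nonempty and put $\theta=(\eta^{-\kappa}\sum_{\mathcal C}\lambda(Q)^k)^{1/k}$. Let $\varphi$ be the density of $\lambda$. On $[-B-3,B+3]^m$, it changes by at most a constant factor over distances up to $3/B$. Call a cell of $\mathcal C$ *light* if $\lambda(Q)\le\theta\eta^m$, and *heavy* otherwise. All nets below are nets of $\{s>r\}$, so $\zeta(x')$ has law $\lambda$ at each net point $x'$.

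**Light cells.** Take a $B^{-2}$-net of size $\lesssim r^{-D}$. If $\Xi\le B$, $s(x)>r$, and $\zeta(x)$ lies in a light cell, some net point has $\|\zeta(x')-\zeta(x)\|\le1/B$. It follows that $\|\zeta(x')\|\le B$ and $\varphi(\zeta(x'))\le C\theta$. For each net point, this has probability at most $C\theta(2B)^m$. Light cells therefore contribute $\lesssim r^{-D}\theta$.

**Heavy cells.** If $m\le d$, then $\kappa=mk$ and $\theta\eta^m=(\sum_{\mathcal C}\lambda(Q)^k)^{1/k}$, so no cell is heavy. If $m>d$, then $\kappa=(k-1)m+d$ and

$$\sum_{Q\text{ heavy}}\lambda(Q)\le\frac{\theta^k\eta^\kappa}{(\theta\eta^m)^{k-1}}=\theta\eta^d.$$

Take an $(\eta/B)$-net of size $\lesssim r^{-D}\eta^{-d}$, and note that $\eta/B\ge\tau$. If $\Xi\le B$, $s(x)>r$, and $\zeta(x)\in Q$, then some net point has $\zeta(x')$ in the concentric cube of side $3\eta$. That cube has measure at most $C\lambda(Q)$. Heavy cells therefore also contribute $\lesssim r^{-D}\theta$. ∎

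### A.5. Proof of Lemma 4

Order statistics are 1-Lipschitz for the maximum norm, so Assumption 3 gives

$$|A(x;\mathbf z)-A(x;\mathbf z')|\le s(x)\max_l\|z_l-z_l'\|,\qquad |F(x)-A(x;\mathbf 0)|\le\|h(x)-\mu(x)\|.\tag{A.5}$$

Taking $\mathbf z=\mathbf Z$ and $\mathbf z'=\mathbf 0$, and then expectations, we obtain

$$A(x;\mathbf 0)\le\bar A+Bs(x),\qquad F(x)\le\bar A+(B+\Xi)\max\{s(x),1/T\}.\tag{A.6}$$

**Part (a).** By (A.6), $s(x^\star)>\epsilon\ge1/T$. Choose $j_0\in\{1,\dots,J\}$ with $r_{j_0}<s(x^\star)\le r_{j_0-1}$, and put $z=\zeta(x^\star)$. Then $\|z\|\le B$ and $\mu(x^\star)+s(x^\star)z=h(x^\star)$.

Let $\mathbf w$ be any list of $L-k$ vectors of norm at most $B$. Let $\mathbf z$ consist of $k$ copies of $z$ followed by $\mathbf w$, and define

$$M_j=\sup\{A(x;\mathbf z):s(x)\le r_j\},\qquad\sup\emptyset=-\infty.$$

The $k$ copies ensure $\hat u_i(x^\star;\mathbf z)\ge f_i(x^\star)$ for every $i$. Hence $M_{j_0-1}\ge F^\star$. On the other hand, (A.5) and (A.6) give $M_J\le\bar A+2B\epsilon$. The total drop exceeds $3J\epsilon$, so some $j\in\{j_0,\dots,J\}$ satisfies

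$$M_{j-1}>M_j+3\epsilon.$$

Now move the $k$ copies arbitrarily within the $\eta_j$-cell containing $z$. By (A.5), $M_{j-1}$ changes by at most $2r_j\eta_j\le2\epsilon$, and $M_j$ changes by at most $\epsilon$. So $M_{j-1}>M_j$ still holds, and no maximizer has $s\le r_j$. Thus $\mathbf w$ is favorable for this cell.

By Lemma 2 and Markov's inequality, a standard normal list $\mathbf w$ has all norms at most $B$ with probability at least $1/2$. Some $j\in\{j_0,\dots,J\}$ therefore works with probability at least $1/(2J)$. For this $j$, we have $z\in\bigcup\mathcal C_j$ and $s(x^\star)>r_j$.

**Part (b).** Let

$$S=\min\Big\{\binom Lk\sum_{Q\in\mathcal C_j}\lambda(Q)^k,\ \frac1{4J}\Big\}.$$

Choose measurable subsets $Q'\subset Q$, for $Q\in\mathcal C_j$, with $\binom Lk\sum\lambda(Q')^k=S$. Say that a list has a *collision* if $k$ of its entries lie in one $Q'$. A list of $L-k$ samples has a collision with probability at most $S\le1/(4J)$.

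For $Q\in\mathcal C_j$ and a set $\mathcal I$ of $k$ indices, let $\mathcal E_{\mathcal I,Q}$ be the event that:

- $Z_l\in Q'$ for all $l\in\mathcal I$;
- the remaining list is favorable for $Q$ and has no collision.

By independence, $\Pr\{\mathcal E_{\mathcal I,Q}\}\ge\lambda(Q')^k/(4J)$. Since $A$ is symmetric in the samples, each such event implies $s(X)>r_j$.

If two of these events occur together, their index sets must intersect, since otherwise a remaining list would have a collision. Their cells are therefore equal. Moreover, the corresponding $Q'$ contains at most $2k-1$ samples. So at most $\binom{2k-1}k\le4^k$ of the events occur together, and

$$\frac S{4J}\le\sum_{\mathcal I,Q}\Pr\{\mathcal E_{\mathcal I,Q}\}\le4^k\Pr\{s(X)>r_j\}\le\frac{4^kI}{r_j^q}.$$

Since $r_j\ge\epsilon$, the hypothesis gives $S<1/(4J)$. Hence $S$ equals the first term of its minimum, which proves (b). ∎

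### A.6. Proof of Theorem 2

Continue to condition on the history. Put

$$H=2B+3\log_2T,\qquad\epsilon_0=\max\big\{1/T,\ (4^{k+2}I\log_2^2T)^{1/q}\big\},\qquad\epsilon_1=(I/L^k)^{1/\bar\kappa}.$$

For dyadic $\epsilon\in(\epsilon_0,1/2]$, Lemmas 3 and 4 and the bound $\binom Lk\ge(L/k)^k$ give

$$\Pr\{\Xi\le B,\ F^\star>\bar A+H\epsilon\}\lesssim\sum_{j=1}^J\Big(\frac{I\,r_j^{\kappa-q-kD}}{L^k\epsilon^\kappa}\Big)^{1/k}\lesssim\Big(\frac{\epsilon_1}\epsilon\Big)^{\bar\kappa/k}.$$

The last step uses $r_j\le1$ if $\kappa\ge q+kD$, and $r_j\ge\epsilon$ otherwise. Since $\bar\kappa\ge k$ and a probability is at most one, the left side is $\lesssim\epsilon_1/\epsilon$.

By (A.6), $F^\star-\bar A\le B+\Xi$. This is at most $H$ when $\Xi\le B$, and by Lemma 2 the event $\Xi>B$ contributes at most $2/T$ to its expectation. Summing over the dyadic ranges $(H\epsilon,2H\epsilon]$ yields

$$\mathbb EF^\star-\bar A\lesssim\epsilon_0+\epsilon_1.$$

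Given the history, $X$ is independent of $h$. By (A.5), Cauchy–Schwarz, and $q\ge2$,

$$\bar A-\mathbb EF(X)\le\mathbb E|A(X;\mathbf Z)-F(X)|\le2BI^{1/q}.\tag{A.7}$$

Restoring the subscript $t$, we have proved

$$\mathbb E[F^\star-F(x_{t+1})\mid\text{history}]\lesssim\frac1T+I_t^{1/q}+\Big(\frac{I_t}{L^k}\Big)^{1/\bar\kappa}.$$

Lemma 1(b) gives $\sum_{t<T}\mathbb EI_t\lesssim1$. Taking expectations, summing over $t$, and applying Jensen's inequality proves the theorem. ∎

### A.7. Proof of Corollary 1

The upper bounds follow from Theorem 2. In the squared exponential case with $\kappa<2$, we have $\bar\kappa=2$, and the second term is at most $\sqrt T$.

If $(TL^k)^{-1/\kappa}\ge T^{-1/2}$, apply Theorem 1(a), or Theorem 1(c) when $m<d$. Since $\binom Lk\le L^k$, its example has $\epsilon\ge c(TL^k)^{-1/\kappa}\ge cT^{-1/2}$. This gives the required regret, diameter, and cardinality.

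Otherwise it suffices to prove a $c\sqrt T$ lower bound. Take two designs with objectives $0$ and $\epsilon\sin(y_1/\epsilon)$, where $3\epsilon=\sigma/\sqrt{\sigma^2+T}$. For a standard normal scalar $Z$, symmetry gives

$$\mathbb EF^\star\ge\tfrac\epsilon2\,\mathbb E\sin^2(Z/\epsilon)=\tfrac\epsilon4(1-e^{-2/\epsilon^2})\ge\epsilon/5.$$

By (A.1), the posterior mean of either objective is at most $\epsilon e^{-9/2}\le\epsilon/10$. Hence $\mathbb ER_T\ge T\epsilon/10\ge c\sqrt T$. ∎

### A.8. Proof of Proposition 1

The upper bound is Theorem 2 with $\bar\kappa=k$. The lower bound uses the classical change of measure for bandits, as in [14].

Let $\mathbb P_{v,\theta}$ be the law given $h(x^0)=v$ and $h(x^1)=\theta$, and let $N_t$ count the queries at $x^1$ up to iteration $t$. Under $\mathbb P_{v,-1}$, if $N_t\to\infty$, then almost surely $\mu_t(x^1)\to-1$ and $N_ts_t(x^1)^2\to\sigma^2$.

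The design $x^1$ is queried only if the $k$th largest base sample is at least $-\mu_t(x^1)/s_t(x^1)$. That sample exceeds $u>0$ with probability at most $L^ke^{-ku^2/2}$. The Borel–Cantelli lemma therefore gives

$$\limsup_{T\to\infty}N_T/\log T\le2\sigma^2/k\qquad\mathbb P_{v,-1}\text{-almost surely}.$$

The log-likelihood ratio of $\mathbb P_{v,\theta}$ to $\mathbb P_{v,-1}$ after $T$ iterations is

$$\sigma^{-2}\big((1+\theta)S_T-(1+\theta)^2N_T/2\big),$$

where $S_T$ sums the deviations from $-1$ of the observations at $x^1$. The strong law gives $S_T=o(\log T)$ under $\mathbb P_{v,-1}$. For $b>(1+\theta)^2/k$, it follows that

$$\liminf_{T\to\infty}T^b\,\mathbb P_{v,\theta}\{N_T\le T/2\}\ge1.$$

If $\theta>0$, this event has regret at least $(T/2)\tanh\theta$. For any $b>1/k$, integrate over $v$ and small $\theta>0$. Fatou's lemma gives $\liminf T^{b-1}\mathbb ER_T>0$. ∎

### A.9. Proof of Theorem 3

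For convenience, after the rule stops we freeze the data and continue to draw base samples.

**Upper bound in (a).** Fix $x$, and let $p_t$ be the posterior probability that $x$ is feasible. Put $u=8(k+\log T)/L$. Conditioning at the first time that $p_t\le u$ gives

$$\Pr\{x\text{ is feasible and }\min_{t<T}p_t\le u\}\le u.$$

The rule can stop only if fewer than $k$ sampled outputs at $x$ satisfy all constraints. Given the history, their number is binomial with parameters $(L,p_t)$ and is independent of $h$. If $p_t>u$, Chernoff's inequality bounds the probability of this event by $e^{-Lp_t/8}$. Thus

$$\Pr\{x\text{ is feasible and the rule stops within }T\text{ iterations}\}\le u+T\sup_{p>u}pe^{-Lp/8}\le2u.$$

Summing over $x$ proves the bound.

**Upper bound in (b).** We use exchangeability, as in the scenario approach [20]. Score an output at $x$ by its objective value if it is feasible, and by $-\infty$ otherwise. Given the history, the true output and the $L$ sampled outputs are independent and identically distributed. The probability that fewer than $k$ sampled scores are at least the true score is therefore at most $k/(L+1)$.

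Outside an event of probability at most $Nk/(L+1)$, the optimal design thus qualifies and has $\hat u_{0,t}\ge f_0^\star$. The positive regret is then at most $|\hat u_{0,t}(x_{t+1})-f_0(x_{t+1})|$. By the argument for (A.7) and Lemma 1(b), these terms have expected sum $\lesssim T^{1-1/q}$. On the exceptional event, the regret is at most one.

**Construction for the lower bounds.** Fix $T,L,N$ and $p\in(0,1/6]$. We let $r\to0$ and put $\delta=r^{3/2}$. Take the designs

$$x^j=(jr,1,0,\dots,0),\qquad j=1,\dots,N',$$

with $x^j=jr$ if $d=1$. Define

$$g_0(x^j,y)=1,\qquad g_1(x^j,y)=p\delta/2-\operatorname{dist}(y_1,\delta\mathbb Z).$$

For (a), let $N'=N$. For (b), let $N'=N-1$ and add $x^0=0$, with $g_0(x^0,\cdot)=0$ and $g_1(x^0,\cdot)=1$.

For distinct $i,j\ge1$, the covariance of $(h_1(x^i),h_1(x^j))/\delta$ has smallest eigenvalue at least $cr^2/\delta^2\to\infty$. Its nonconstant Fourier coefficients modulo one therefore vanish in the limit, so the pair converges to the uniform distribution on the torus. Each $x^j$ is feasible with limiting probability $p$, and each pair with limiting probability $p^2$. The second moment inequality gives

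$$\liminf_{r\to0}\Pr\{\text{some }x^j,\ j\ge1,\text{ is feasible}\}\ge\frac{N'p}{1+N'p}\ge\tfrac12\min\{1,N'p\}.\tag{A.8}$$

The sampled outputs, in contrast, almost coincide. For all $x\in\mathcal X$ and $j\ge1$, we have $K(x^j,x)-K(x^1,x)=O(r^2)$. By the posterior formulas and (A.1), the sampled outputs at $x^j$ and $x^1$ differ by $O(r^2)$ times the largest norm of an observation or base sample. This holds for every query sequence, and that largest norm is bounded in probability. Since $r^2=o(\delta)$, all these differences are at most $p\delta/2$, outside an event of probability $o(1)$.

Let $V_t$ count the sampled outputs at $x^1$ whose first coordinate is within $p\delta$ of $\delta\mathbb Z$. Outside the exceptional event, $V_t<k$ disqualifies every $x^j$ with $j\ge1$. Given $h$ and the history, $V_t$ is binomial. By (A.1), its success probability tends uniformly to $2p$, and so is at most $3p$ for small $r$.

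**Lower bound in (b).** Take $p=k/(6L)$. By Markov's inequality, $V_t<k$ has conditional probability at least $1/2$. By (A.8), each iteration has regret one with probability at least $\frac14\min\{1,N'p\}-o(1)$. Now take $r$ small.

**Lower bound in (a).** Take $p=\frac16\min\{1,\max\{k,\log T\}/L\}$. If $k\ge\log T$, then $V_t<k$ has conditional probability at least $1/2$, as above. Otherwise, $V_t=0$ has conditional probability at least

$$(1-3p)^L\ge e^{-6pL}\ge1/T.$$

In both cases, given $h$, some $t<T$ has $V_t<k$ with probability at least $1-(1-\frac1{2T})^T\ge1-e^{-1/2}$. Outside the exceptional event, the rule then stops. Combining this with (A.8) and taking $r$ small completes the proof. ∎
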